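\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ib}{\mathbb{I}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\bm{\epsilon}}
\newcommand{\muDR}{\mu_{\mathrm{DR}}}
\newcommand{\Nmix}{N_{\mathrm{mix}}}
\newcommand{\err}{\mathrm{err}}

\title{Optimal Covers for Multi-Distribution Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
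\maketitle

\begin{abstract}
Multi-distribution learning algorithms for finite decision sets are extended to
infinite ones through a cover, in which each decision has one representative
that is $\eps$-close to it under all $k$ distributions at once. We ask how large
such a cover must be. For a class of VC dimension $d$, Haussler's packing lemma
applied to the uniform mixture gives $(Ck/\eps)^d$. We show that the worst-case
size is $\big(\Theta(1+k/d)/\eps\big)^d$, so that covering under $d$
distributions costs the same as covering under one, up to a constant in the
base. We obtain an equally sharp answer when each distribution has its own
accuracy. Up to that constant, the result has both Haussler's lemma and the
Sauer--Shelah lemma as special cases. The proof rests on a new reverse
hypercontractive inequality, by which $k$ Poisson samples can be taken from a
pool only three times the size of one sample while keeping a quantitative form
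of independence. For arbitrary bounded rewards, we show that the metric entropy
under $k$ distributions is controlled by that of the hardest mixture plus $O(k)$.
\end{abstract}

\tableofcontents

\section{Introduction}
In \textit{multi-distribution learning (MDL)}, one decision has to serve several
data sources \cite{BHPQ,HJZ,AHZ}. Given a decision set $\Ac$, a reward
$r:\Ac\times\Xc\to[0,1]$ and sampling access to distributions
$\Uc=(Q_1,\dots,Q_k)$, the learner aims at
\begin{equation}\tag{DR}\label{eq:dr}
\muDR^*:=\sup_{a\in\Ac}\Big\{\muDR(a):=\min_{i\in[k]}\mu(a;Q_i)\Big\},
\qquad \mu(a;Q):=\E_{X\sim Q}[r(a,X)].
\end{equation}
Hanashiro and Jaillet \cite{HJ} give gap-dependent guarantees for this problem
when $\Ac$ is finite. Their bounds are sums over the decisions, and their
adaptive algorithm, LCB-DR, devotes a round to each decision. They handle an
infinite class by replacing it with a finite set $\Ac_\eps$ in which every
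$a\in\Ac$ has a representative $\phi_a$ such that
\begin{equation}\label{eq:cover}
\max_{i\in[k]}\ \E_{X\sim Q_i}\big|r(a,X)-r(\phi_a,X)\big|\le\eps .
\end{equation}
The size of $\Ac_\eps$ then acts as the number of decisions.

For classifiers of VC dimension $d$, the cover constructed in \cite{HJ} has size
$(\tilde O(k/\eps))^d$. The logarithms can be removed by covering the uniform
mixture of $\Uc$ at scale $\eps/k$. Haussler's packing lemma \cite{Haussler}
then gives
\begin{equation}\label{eq:mixture}
|\Ac_\eps|\le e(d+1)\,(2ek/\eps)^d .
\end{equation}
Either way, robustness to $k$ distributions multiplies the number of decisions
by about $k^d$.

We ask whether this price is real. One special case suggests that it is not: if
the $Q_i$ are $k\ge d$ point masses, the Sauer--Shelah lemma gives $(ek/d)^d$,
which saves a factor $d^d$. We show that the same saving is available for
arbitrary distributions at every scale, and that it is the best possible.

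\subsection{Main results}
Let $N(\Uc,\eps)$ be the size of the smallest cover satisfying \eqref{eq:cover}.
Our contributions are as follows.
\begin{enumerate}[label=(\roman*)]
\item In Section~\ref{sec:vc}, we show that the largest value of $N(\Uc,\eps)$
over classes of VC dimension (or pseudo-dimension) $d$ and over all $k$
distributions satisfies
\[
\sup N(\Uc,\eps)^{1/d}\asymp\frac1\eps\Big(1+\frac kd\Big).
\]
If $Q_i$ is to be resolved to accuracy $\eps_i$, the right-hand side becomes
$\max_i\eps_i^{-1}+\frac1d\sum_i\eps_i^{-1}$. When $k=o(d)$, the upper bound
takes the explicit form $((6e+o(1))/\eps)^d$. For classifiers, the unlabeled
sample used in \cite{HJ} is, up to a constant factor, enough to find a cover of
the optimal order.

\item In Section~\ref{sec:sharing}, we couple $k$ copies $\Xi_1,\dots,\Xi_k$ of
a Poisson sample inside a pool of three times the expected size of one copy, so
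that any events $E_1,\dots,E_k$ satisfy
\[
\Pb(\Xi_i\in E_i\text{ for all }i)\ge\prod_{i=1}^k\Pb(\Xi_i\in E_i)^{41}.
\]
Neither constant depends on $k$. This is the main tool behind (i).

\item In Section~\ref{sec:general}, we drop the dimension assumption. If
$\Nmix(\eps)$ is the largest covering number under a single mixture of $\Uc$,
then every bounded reward class satisfies
\[
\log\Nmix(\eps)\le\log N(\Uc,\eps)\le 2\log\Nmix(\eps/256)+28k .
\]
The factor $2$ can be brought arbitrarily close to $1$ by refining the scale and
increasing the coefficient of $k$. We show that it cannot equal $1$, and that
(i) does not follow from Haussler's bound for the mixtures.
\end{enumerate}

\subsection{Related work}
Dudley \cite{Dudley} bounded the covering numbers of VC classes under one
distribution, and Haussler \cite{Haussler} removed the logarithmic factor from
the base. Kupavskii and Zhivotovskiy \cite{KZ} derive Haussler's lemma from the
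risk bound of the one-inclusion predictor \cite{HLW}: a packing can be
identified from few labels, and few labels admit few patterns. We follow that
plan. Higher-arity versions of the lemma \cite{CT} concern product measures and
address a different question.

Covers are a standard route to VC classes in MDL \cite{HJZ,AHZ}. A union of $k$
separate covers has size $k\eps^{-O(d)}$, the figure quoted in \cite{AHZ}, but
there the representative of $a$ changes with the distribution. Such a set need
not preserve the value of \eqref{eq:dr}. Blanchard, Shetty and Rakhlin
\cite{BSR} characterize the families of distributions under which all VC classes
have finite uniform covers. They build these covers under one dominating
measure, which for $k$ disjointly supported distributions leads back to
\eqref{eq:mixture}. To our knowledge, \eqref{eq:mixture} is the best previous
general bound for \eqref{eq:cover}, up to the constant in the base. The
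near-optimal sample complexity bounds of \cite{Peng,ZZCDL} avoid covering all
distributions at once, and do not bound $N(\Uc,\eps)$.

Reverse hypercontractivity goes back to Borell \cite{Borell}. It was extended to
general product spaces in \cite{MOS}, and \cite{HHM} study the probability that
several correlated copies all hit given sets. With the usual noise operator,
each copy redraws a constant fraction of its points, so $k$ copies together
contain order $k$ times as many points as one. Our application requires this
ratio to stay bounded. The semigroup interpolation that we use is standard in
this literature. The new ingredients are the coupling and the pointwise
inequality it satisfies.

\section{Preliminaries}
\noindent\textbf{Notation.} We write $[k]=\{1,\dots,k\}$, and $|v|$ for the sum
of the entries of a nonnegative vector $v$. Logarithms are natural. The symbols
$\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. The list $\Uc$ may
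contain repetitions.

\subsection{Covers and packings}
Let $\rho_Q(a,b):=\E_{X\sim Q}|r(a,X)-r(b,X)|$ and $\rho_i:=\rho_{Q_i}$, and fix
accuracies $\beps=(\eps_1,\dots,\eps_k)$. An \textit{$\beps$-cover} is a subset
of $\Ac$ that contains, for each $a\in\Ac$, a decision $\phi_a$ with
$\rho_i(a,\phi_a)\le\eps_i$ for all $i$. Its smallest size is $N(\Uc,\beps)$. An
\textit{$\beps$-packing} is a finite subset of $\Ac$ in which any two distinct
decisions satisfy $\rho_i(a,b)>\eps_i$ for some $i$. A maximal packing is a
cover, so a bound on all packings also bounds $N(\Uc,\beps)$. We write $\eps$
when all accuracies are equal, and $N(Q,\eps)$ for a single distribution.

\subsection{Complexity measures}
The \textit{pseudo-dimension} is the VC dimension of the family of subgraphs
$\{(x,t)\in\Xc\times[0,1]:t<r(a,x)\}$, $a\in\Ac$. The distance $\rho_Q(a,b)$ is
the $Q\otimes\mathrm{Leb}$-measure of the symmetric difference of two subgraphs.
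In binary classification, where $r(a,(x,y))=\Ib\{a(x)=y\}$, the pseudo-dimension
is the VC dimension of $\Ac$ and $\rho_Q(a,b)=Q(a\ne b)$. Given a bound $d\ge1$
on the dimension, our results are expressed through
\[
\kappa:=\max_{i\in[k]}\frac1{\eps_i}+\frac1d\sum_{i=1}^k\frac1{\eps_i},
\qquad
\Nmix(\eps):=\sup_{Q\in\mathrm{conv}(\Uc)}N(Q,\eps).
\]
For equal accuracies, $\kappa=(1+k/d)/\eps$.

\subsection{Algorithmic tools}\label{sec:tools}
A \textit{Poisson sample} with finite intensity $\lambda$ on a countable set is
a random multiset in which the multiplicities are independent and that of $x$ is
Poisson with mean $\lambda(x)$. For such a sample $S$ and $F\ge0$, Mecke's
formula reads
\begin{equation}\label{eq:mecke}
\E\sum_{x\in S}F(x,S-x)=\sum_x\lambda(x)\,\E F(x,S),
\end{equation}
where the first sum counts multiplicities and $S-x$ removes one copy of $x$.

Let $\Pc$ be a class of binary functions of VC dimension at most $d$. By the
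Sauer--Shelah lemma \cite{Sauer}, $\Pc$ has at most $\sum_{t\le d}\binom nt$
restrictions to $n$ points. The \textit{one-inclusion predictor} \cite{HLW}
assigns to each finite multiset $S$ and each $a\in\Pc$ a binary function
$\hat a_S$. This function depends on $a$ only through its labels on $S$, and
\begin{equation}\label{eq:oig}
\sum_{x\in S}\Ib\{\hat a_{S-x}(x)\ne a(x)\}\le d
\qquad\text{for all }S\text{ and all }a\in\Pc .
\end{equation}
Repeated points contribute nothing to this sum, since the predictor reproduces
the labels it has seen.

\section{Covers of VC classes}\label{sec:vc}
The results of this section are proved in Appendix~\ref{app:vc}.

\subsection{Few distributions}
Our first bound separates the effect of $k$ from that of $d$ and $\eps$.

\begin{theorem}[Few distributions]\label{thm:few}
For every $\beta>6e$ there is a constant $C_\beta$ with the following property.
If the pseudo-dimension is at most $d$ and $\eps\in(0,1]$, then every
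$\eps$-packing for $k$ distributions has at most
\[
C_\beta^{\,k}\,(\beta/\eps)^d
\]
elements.
\end{theorem}

In particular, $N(\Uc,\eps)\le((6e+o(1))/\eps)^d$ when $k=o(d)$. The base is
within a factor $3$ of the one Haussler obtained for $k=1$, whereas
\eqref{eq:mixture} loses a factor $k$.

\subsection{Many distributions}
When $k$ is large or the accuracies differ, we merge the distributions into $d$
balanced groups and apply Theorem~\ref{thm:few} to the groups. This turns out to
be optimal.

\begin{theorem}[Upper bound]\label{thm:upper}
There is a universal constant $C$ such that, if the pseudo-dimension is at most
$d$ and $\min_i\eps_i\le1$, every $\beps$-packing has at most $(C\kappa)^d$
elements. In particular, for $\eps\in(0,1]$,
\[
N(\Uc,\eps)\le\Big(\frac C\eps\Big(1+\frac kd\Big)\Big)^d .
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
For all $d,k\ge1$ and $\beps\in(0,1)^k$, there are a class of classifiers of VC
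dimension $d$ and $k$ distributions for which $N(\Uc,\beps)\ge(\kappa/10)^d$.
\end{theorem}

\begin{remark}[Constants]
The proof gives very large values of $C_\beta$ and $C$, and we have not
optimized them. For small $k$ and $d$, the bound \eqref{eq:mixture} is
numerically better.
\end{remark}

\subsection{Joint v.s.\ mixture covers}
Covering the best single mixture at a finer scale gives the base
$\sum_i\eps_i^{-1}$. Up to constants, the comparison is therefore
\[
\underbrace{\ \sum_{i=1}^k\frac1{\eps_i}\ }_{\text{one mixture}}
\qquad\text{v.s.}\qquad
\underbrace{\ \max_{i\in[k]}\frac1{\eps_i}+\frac1d\sum_{i=1}^k\frac1{\eps_i}\ }_{\text{Theorem~\ref{thm:upper}}}.
\]
For equal accuracies, the base improves by a factor of order $\min\{k,d\}$. At
$k=1$ we recover Haussler's $(C/\eps)^d$. For $k\ge d$ point masses and
$\eps=1/2$, we recover the Sauer--Shelah bound $(Ck/d)^d$.

\subsection{Consequences for MDL}
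The covering number has an exact meaning for \eqref{eq:dr}. It is the fewest
decisions a learner can retain before seeing any labels.

\begin{proposition}[Reducing the decision set]\label{prop:reduce}
In binary classification, fix the $k$ marginal distributions of the features. A
finite set $\Ac'\subset\Ac$ satisfies
$\max_{a\in\Ac'}\muDR(a)\ge\muDR^*-\eps$ for every choice of the conditional
label distributions if and only if it is an $\eps$-cover.
\end{proposition}

The marginals need not be known. The next result prunes the sample-based cover
of \cite{HJ} to the optimal order. We make the usual measurability assumptions
on $\Ac$.

\begin{corollary}[Covers from data]\label{cor:data}
In binary classification with VC dimension at most $d$, let
$\eps,\delta\in(0,1)$. From
$O\big((d\log(2/\eps)+\log(2k/\delta))/\eps\big)$ unlabeled points per
distribution, one can construct a set of at most $(2C(1+k/d)/\eps)^d$
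classifiers that is an $\eps$-cover with probability at least $1-\delta$.
\end{corollary}

Unequal accuracies let the cover use prior knowledge of the gaps
$\Delta_a(Q):=\mu(a;Q)-\muDR(a)$ studied in \cite{HJ}.

\begin{corollary}[Gap-dependent covers]\label{cor:gaps}
Let the pseudo-dimension be at most $d$, let $\eps\in(0,1]$, and suppose that an
optimal decision $a^*$ satisfies $\Delta_{a^*}(Q_i)\ge g_i\ge0$ for all $i$.
Then every $(\eps+g_1,\dots,\eps+g_k)$-cover contains an $\eps$-optimal
decision, and there is such a cover of size at most
\[
\Big(\frac C\eps+\frac Cd\sum_{i=1}^k\frac1{\eps+g_i}\Big)^d .
\]
\end{corollary}

\section{Sharing samples}\label{sec:sharing}
We now describe the coupling behind Theorem~\ref{thm:few}. For an integer
$s\ge2$, let $\omega_s$ be the law of a random subset of $[k]$ that includes
each index independently with probability $1/s$. Define a measure on the subsets
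of $[k]$ by
\[
\omega:=\sum_{s\ge2}c_s\,\omega_s,\qquad c_s:=\frac4{s^2-1}.
\]
Telescoping gives
\begin{equation}\label{eq:masses}
\sum_{s\ge2}c_s=3\qquad\text{and}\qquad\sum_{s\ge2}\frac{c_s}s=1 .
\end{equation}
Given a finite intensity $\lambda$ on a countable set $\Bc$, the \textit{pool}
is a Poisson sample of pairs $(b,I)$ with intensity $\lambda\otimes\omega$. We
call $I\subset[k]$ the \textit{mark} of the item $b$. Let $\Xi_i$ consist of the
items whose mark contains $i$. By \eqref{eq:masses}, each $\Xi_i$ is a Poisson
sample with intensity $\lambda$, and the pool has three times its expected size.

\begin{theorem}[Sharing inequality]\label{thm:sharing}
For all bounded nonnegative functions $f_1,\dots,f_k$ of a finite multiset,
\[
\E\prod_{i=1}^kf_i(\Xi_i)\ge\prod_{i=1}^k\Big(\E f_i(\Xi_i)^{1/41}\Big)^{41}.
\]
In particular,
$\Pb(\Xi_i\in E_i\text{ for all }i)\ge\prod_i\Pb(\Xi_i\in E_i)^{41}$ for all
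events $E_1,\dots,E_k$.
\end{theorem}

The proof is in Appendix~\ref{app:sharing}. Independent samples satisfy the
inequality with exponent $1$, but need a pool $k$ times as large. Identical
samples need no extra points, but cannot satisfy two disjoint events.

\begin{remark}[A single rate is not enough]
The simpler choice $\omega=2\omega_2$ admits no exponent $1/p$ that is
independent of $k$. Let $\Bc$ be one point of intensity $1$, and set
$f_1(\xi)=(2^k-1)^\xi$ and $f_i(\xi)=\Ib\{\xi=0\}$ for $i\ge2$. The left-hand
side equals $1$. The right-hand side equals $\exp(((2^k-1)^p-k)/p)$, which
exceeds $1$ for large $k$. Truncating $f_1$ gives a bounded example.
\end{remark}

The proof of Theorem~\ref{thm:few} uses the inequality in the second of three
steps.
\begin{enumerate}
\item For each member $a$ of a packing, a fixed-point argument divides
$O((d+k)/\eps)$ samples among the distributions. Under this allocation, for each
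$i$ separately, the one-inclusion predictor is accurate on $Q_i$ with constant
probability.
\item A union bound over $i$ would need $\log k$ repetitions, which would put
$\log k$ in the base. Instead, each $Q_i$ gets its own predictor, trained on
$\Xi_i$. By Theorem~\ref{thm:sharing}, all $k$ predictors are accurate with
probability $e^{-O(k)}$. In that case the labels of the pool identify $a$.
\item The allocation depends on $a$. We therefore sample in batches of about
$1/\eps$ points, so that it influences the pool only through $k$ batch counts of
total size $O(d+k)$. We sum over these counts and apply the Sauer--Shelah lemma.
\end{enumerate}

\section{Extending to arbitrary reward classes}\label{sec:general}
Without a bound on the dimension, it is natural to compare $N(\Uc,\eps)$ with
the covering numbers under single mixtures. The immediate bounds are
$\Nmix(\eps)\le N(\Uc,\eps)\le\Nmix(\eps/k)$. We can remove $k$ from the scale
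at an additive cost in the entropy. The proofs are in
Appendix~\ref{app:general}.

\begin{theorem}[Reduction to mixtures]\label{thm:general}
For every reward class with values in $[0,1]$, every $\eps>0$ and every
$\eta\in(0,1)$,
\[
N(\Uc,\eps)^{1-\eta}\le(512/\eta)^{2k}\,\Nmix(\eta\eps/128).
\]
\end{theorem}

Taking $\eta=1/2$ gives the bound stated in the introduction. For example, if
$\log\Nmix(\eps)\lesssim\eps^{-p}$, then the entropy under $\Uc$ is
$O_p(\eps^{-p}+k)$, where the immediate bound gives $O((k/\eps)^p)$. The next
example shows that the trade-off between exponent and scale has the right order.

\begin{proposition}[The exponent must be lost]\label{prop:example}
For $\eps\in(0,1/4]$ and integers $q,k\ge2$, there is an instance with
\[
N(\Uc,\eps)=q^k\qquad\text{and}\qquad
\Nmix(2\eta\eps)\le q^{\,k-\lfloor\eta k\rfloor}\quad\text{for all }\eta\in(0,1].
\]
If $q=\lceil\eps^{-1}\log(1/\eps)\rceil$ and $k\ge\log_2q$, this instance also
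satisfies $\Nmix(\delta)\le(8/\delta)^k$ for all $\delta\in(0,1]$.
\end{proposition}

Letting $q\to\infty$ with $k$ large shows that at scale $2\eta\eps$ no exponent
above $1-\eta$ is possible, whatever the factor depending on $k$. In the second
statement, every mixture obeys a Haussler-type bound with $d=k$ at every scale,
and yet $N(\Uc,\eps)\ge(\eps^{-1}\log(1/\eps))^d$. Theorem~\ref{thm:few} thus
uses more about VC classes than their covering numbers under mixtures.

\section{Discussion}
We have determined, up to a constant in the base, how many decisions are needed
to represent a VC class under $k$ distributions. The number of distributions
affects this base only through $1+k/d$. For general rewards, it adds $O(k)$ to a
multiple of the entropy of the hardest mixture.

These results concern the size of the decision set, and hence the number of
rounds of LCB-DR and the number of terms in the bounds of \cite{HJ}. They do not
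by themselves improve the minimax sample complexity of MDL. In particular, the
allocation in our proof depends on the target and does not define a learning
algorithm. Two questions remain open. One is whether, for $k=o(d)$, the best
base is the same as for a single distribution. The other is how the worst-case
cover shrinks when the distributions overlap, since the $k/d$ term of our lower
bound uses disjoint supports.

\appendix

\section{Proof of Theorem~\ref{thm:sharing}}\label{app:sharing}
We first prove the inequality that governs the arrival of one item, and then let
the pool grow over time.

\subsection{A pointwise inequality}
\begin{lemma}\label{lem:point}
For all $t_1,\dots,t_k>0$,
\begin{equation}\label{eq:point}
\sum_{I\subset[k]}\omega(I)\Big(\prod_{i\in I}t_i-1\Big)
\ge41\sum_{i=1}^k\big(t_i^{1/41}-1\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $h(x):=x\log x-x+1\ge0$ and $x_i:=t_i^{1/41}$, and put
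\[
J:=\sum_ix_i\log t_i,\qquad H:=\sum_ih(x_i),\qquad
G_s:=s\sum_i\log\Big(1+\frac{t_i-1}s\Big).
\]
The right-hand side of \eqref{eq:point} equals $J-41H$, and the left-hand side
equals
\[
L:=\sum_{s\ge2}c_s\big(e^{G_s/s}-1\big).
\]
Let $\Lambda:=\max_ix_i$. We claim that
\begin{equation}\label{eq:Gs}
G_s\ge J-5H\qquad\text{whenever }s\ge\max\{2,\Lambda\}.
\end{equation}
To see this, take $t>0$ and $0<x\le s$. Concavity of the logarithm, with weights
$x/s$ and $1-x/s$, gives
\begin{align*}
s\log\Big(\frac ts+\frac{s-1}s\Big)
&\ge x\log\frac tx-(s-x)\log\frac{s-x}{s-1}\\
&\ge x\log\frac tx-(s-x)\frac{1-x}{s-1}
 =x\log t-h(x)-\frac{(x-1)^2}{s-1}.
\end{align*}
Here $0\log0=0$, and the second step uses $\log y\le y-1$. Since $h(1)=h'(1)=0$
and $h''\ge1/s$ on $(0,s]$, we have $(x-1)^2\le2s\,h(x)\le4(s-1)h(x)$. Summing
over the pairs $(t_i,x_i)$ proves \eqref{eq:Gs}. We now consider two cases.

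\medskip\noindent\textit{Case 1: $\Lambda\le2$.} Then \eqref{eq:Gs} holds for
every $s\ge2$. By $e^y-1\ge y$ and \eqref{eq:masses},
\[
L\ge\sum_{s\ge2}\frac{c_s}s\,G_s\ge J-5H .
\]

\noindent\textit{Case 2: $\Lambda>2$.} Take $s=\lceil\Lambda\rceil\ge3$ and keep
only this exponential term. Then
\[
L\ge c_se^{G_s/s}-3
=s\exp\Big(\frac{G_s}s-\log\frac s{c_s}\Big)-3
\ge G_s-s\log\frac s{c_s}+s-3
\ge J-5H-3s\log s,
\]
where we used $s/c_s\le s^3$. Since $s\le3\Lambda/2\le\Lambda^2$, we have
$3s\log s\le9\Lambda\log\Lambda$. The function $\frac34x\log x-x+1$ is positive
at $x=2$ and increasing afterwards, so
$\Lambda\log\Lambda\le4h(\Lambda)\le4H$. Hence $L\ge J-41H$.
\end{proof}

\subsection{Interpolation}
Let $p=1/41$. By bounded convergence, we may assume that the $f_i$ are bounded
away from zero. For $\tau\in[0,1]$ and a finite multiset $\xi$, define
\[
u_i(\tau,\xi):=\Big(\E f_i\big(\xi+\Xi^{(1-\tau)}\big)^p\Big)^{1/p},
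\qquad
t_{i,b}(\tau,\xi):=\frac{u_i(\tau,\xi+b)}{u_i(\tau,\xi)},
\]
where $\Xi^{(\sigma)}$ is a Poisson sample with intensity $\sigma\lambda$. The
backward equation for $u_i^p$ is
\[
\partial_\tau u_i^p(\tau,\xi)
=-\sum_b\lambda(b)\big[u_i^p(\tau,\xi+b)-u_i^p(\tau,\xi)\big],
\]
so that
\[
\partial_\tau u_i=-\frac{u_i}p\sum_b\lambda(b)\big(t_{i,b}^p-1\big).
\]

Start from an empty pool and let each pair $(b,I)$ arrive at rate
$\lambda(b)\omega(I)$. Let $\Xi_i(\tau)$ be the $i$th sample at time $\tau$, and
put $U_\tau:=\prod_iu_i(\tau,\Xi_i(\tau))$. An arrival of $(b,I)$ multiplies
$U_\tau$ by $\prod_{i\in I}t_{i,b}$, where $t_{i,b}$ is evaluated at the current
time and the current $i$th sample. The total arrival rate is finite, and the
$u_i$ are bounded above and away from zero. We may therefore differentiate:
\[
\frac{d}{d\tau}\E U_\tau
=\E\Bigg[U_\tau\sum_b\lambda(b)\Bigg\{\sum_I\omega(I)\Big(\prod_{i\in I}t_{i,b}-1\Big)
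-\frac1p\sum_i\big(t_{i,b}^p-1\big)\Bigg\}\Bigg].
\]
This is nonnegative by Lemma~\ref{lem:point}. The resulting inequality
$\E U_1\ge U_0$ is the theorem. \qed

\section{Proofs of Section~\ref{sec:vc}}\label{app:vc}

\subsection{Proof of Theorem~\ref{thm:few}}
Let $\Pc$ be an $\eps$-packing. Passing to subgraphs, we may assume that $\Pc$
is a class of binary functions of VC dimension at most $d$, with
$\max_iQ_i(a\ne b)>\eps$ for all distinct $a,b\in\Pc$. Identifying points $x$
that have the same pattern $(a(x))_{a\in\Pc}$, we may also assume that $\Xc$ is
finite. Fix $\eta\in(0,1/2]$ and set
\[
m:=\frac2{(1-\eta)^2\eps},\qquad\alpha_0:=\frac2{\eta^3}.
\]

A \textit{batch of type $j$} is a pair consisting of the index $j\in[k]$ and a
finite multiset of points. The set $\Bc$ of all batches is countable. Let $B_j$
be the law of a batch of type $j$ whose points form a Poisson sample with
intensity $mQ_j$. For an \textit{allocation} $\alpha\in(0,\infty)^k$, put
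$\lambda_\alpha:=\sum_j\alpha_jB_j$.

A Poisson sample $\Xi$ with intensity $\lambda_\alpha$ contains $n_j$ batches of
type $j$, where the $n_j$ are independent and Poisson with means $\alpha_j$. Let
$S(\Xi)$ be the multiset of all points in these batches. Conditionally on $n$,
it is a Poisson sample with intensity $m\sum_jn_jQ_j$. Using the one-inclusion
predictor of $\Pc$, define
\[
\err_j(a,\Xi):=Q_j\big(\hat a_{S(\Xi)}\ne a\big).
\]

\subsubsection{Choosing the allocation}
\begin{lemma}\label{lem:alloc}
For every $a\in\Pc$ there is an allocation $\alpha=\alpha(a)$ with
$|\alpha|\le d+\alpha_0k$ such that
\[
\Pb_\alpha\big(\err_j(a,\Xi)\le\eps/2\big)\ge\eta/2\qquad\text{for each }j\in[k].
\]
\end{lemma}

\begin{proof}
Write $\err_j=\err_j(a,\Xi)$. Applying \eqref{eq:mecke} conditionally on $n$,
and then \eqref{eq:oig}, gives
\begin{equation}\label{eq:loo}
\sum_{j=1}^kmn_j\,\E[\err_j\mid n]
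=\E\Bigg[\sum_{x\in S(\Xi)}\Ib\{\hat a_{S(\Xi)-x}(x)\ne a(x)\}\ \Bigg|\ n\Bigg]\le d .
\end{equation}
Let $g_j(\alpha):=\E_\alpha[mn_j\err_j]$. Then $g_j\ge0$ and $\sum_jg_j\le d$.
Each $g_j$ is continuous: it is the average, under Poisson weights, of the
function $n\mapsto mn_j\E[\err_j\mid n]$, which takes values in $[0,d]$ and does
not depend on $\alpha$. The map $\alpha\mapsto(\alpha_0+g_j(\alpha))_{j\in[k]}$
thus sends the compact convex set
\[
\{\alpha:\ \alpha_j\ge\alpha_0\text{ for all }j,\ \ |\alpha|\le d+\alpha_0k\}
\]
continuously into itself. By Brouwer's theorem it has a fixed point $\alpha$. At
this point, $\alpha_j\ge\alpha_0$ and $\alpha_j\ge g_j(\alpha)$ for all $j$.

If $\err_j>\eps/2$, then either $n_j<(1-\eta)\alpha_j$ or
\[
mn_j\err_j>m(1-\eta)\alpha_j\eps/2=\alpha_j/(1-\eta).
\]
By Chebyshev's inequality, the first event has probability at most
$1/(\eta^2\alpha_j)\le\eta/2$. By Markov's inequality, the second has
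probability at most $(1-\eta)g_j(\alpha)/\alpha_j\le1-\eta$.
\end{proof}

\subsubsection{Sharing the batches}
Draw the pool of Section~\ref{sec:sharing} with intensity
$\lambda_\alpha\otimes\omega$. Say that the pool \textit{captures} $a\in\Pc$ if
\[
\err_i(a,\Xi_i)\le\eps/2\qquad\text{for all }i\in[k].
\]
By Lemma~\ref{lem:alloc} and Theorem~\ref{thm:sharing},
\begin{equation}\label{eq:capture}
\Pb_{\alpha(a)}(\text{the pool captures }a)\ge p_0:=(\eta/2)^{41k}.
\end{equation}

From now on, let $n_j$ be the number of batches of type $j$ in the whole pool.
Conditionally on $n$, the pool consists of $n_j$ independent batches with law
$B_j$ for each $j$, carrying independent marks with law $\omega/3$. This
conditional law does not depend on $\alpha$. We can therefore define, without
reference to an allocation,
\[
c(a,n):=\Pb(\text{the pool captures }a\mid n).
\]

Under $\alpha(a)$, the total $|n|$ is Poisson with mean at most
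$3(d+\alpha_0k)$. Since $e^\eta-1\le\eta(1+\eta)$, Chernoff's bound gives
\[
\Pb_{\alpha(a)}(|n|>R)\le\exp\big(3\eta(1+\eta)(d+\alpha_0k)-\eta R\big).
\]
We take
\[
R:=3(1+\eta)d+K_\eta k,\qquad K_\eta:=6\alpha_0+42\eta^{-1}\log(2/\eta),
\]
which makes this probability at most $p_0/2$. Combining with \eqref{eq:capture}
yields
\begin{equation}\label{eq:rows}
\sum_{|n|\le R}c(a,n)\ge\sum_{|n|\le R}\Pb_{\alpha(a)}(n)\,c(a,n)\ge\frac{p_0}2
\qquad\text{for every }a\in\Pc .
\end{equation}

\subsubsection{Counting}
Suppose that one pool captures both $a$ and $b$, and that $a$ and $b$ agree on
all of its points. Then $\hat a_{S(\Xi_i)}=\hat b_{S(\Xi_i)}$ for every $i$. The
triangle inequality gives $Q_i(a\ne b)\le\eps$ for every $i$, so $a=b$. By the
Sauer--Shelah lemma, a pool containing $Z$ points thus captures at most
$\sum_{t\le d}\binom Zt$ members of $\Pc$.

Conditionally on $n$, the variable $Z$ is Poisson with mean $m|n|$, so the
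expectation of $\binom Zt$ is $(m|n|)^t/t!$. Since $mR\ge d$, for $|n|\le R$ we
get
\begin{equation}\label{eq:cols}
\sum_{a\in\Pc}c(a,n)\le\sum_{t\le d}\frac{(mR)^t}{t!}
\le\Big(\frac{emR}d\Big)^d\le\big(3e(1+\eta)m\big)^de^{K_\eta k}.
\end{equation}
The number of nonnegative integer vectors with $|n|\le R$ is at most
\[
\sum_ne^{\eta(R-|n|)}=e^{\eta R}(1-e^{-\eta})^{-k}\le e^{\eta R}(2/\eta)^k .
\]
We sum \eqref{eq:rows} over $a$ and \eqref{eq:cols} over $n$, and compare:
\[
|\Pc|\le\frac2{p_0}\Big(\frac2\eta\Big)^ke^{(1+\eta)K_\eta k}
\Bigg(\frac{6e(1+\eta)\,e^{3\eta(1+\eta)}}{(1-\eta)^2\,\eps}\Bigg)^d .
\]
The factors before the last one are at most the $k$th power of a constant
depending only on $\eta$. The base of the last factor, multiplied by $\eps$,
tends to $6e$ as $\eta\to0$. It remains to choose $\eta$ small enough in terms
of $\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
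Give index $i$ the weight $1/\eps_i$. As in list scheduling \cite{Graham},
assign the indices one at a time to the currently lightest of $d$ groups
$G_1,\dots,G_d$. Just before it receives an index, a group weighs at most
$\frac1d\sum_i\eps_i^{-1}$. Every group therefore ends with weight at most
$\kappa$, and there are probability distributions $P_1,\dots,P_d$ with
\[
P_g\ge\frac1\kappa\sum_{i\in G_g}\frac{Q_i}{\eps_i}.
\]
If $\rho_i(a,b)>\eps_i$ and $i\in G_g$, then $\rho_{P_g}(a,b)>1/\kappa$. Hence
every $\beps$-packing for $\Uc$ is a $(1/\kappa)$-packing for $P_1,\dots,P_d$.
Since $\kappa\ge1$, Theorem~\ref{thm:few} with $\beta=17$ bounds its size by
$(17C_{17}\,\kappa)^d$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\Sigma:=\sum_i\eps_i^{-1}$ and $L:=\Sigma/d$, and take the feature space
$[0,\Sigma)$. For $\theta\in[0,L]^d$, let $a_\theta$ be the indicator of
\[
\bigcup_{j=1}^d\big[(j-1)L,\ (j-1)L+\theta_j\big).
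\]
This class places one threshold in each of $d$ segments and has VC dimension
$d$. We give two choices of feature marginals. The labels play no role.

First, let $Q_1,\dots,Q_k$ be uniform on consecutive intervals $J_1,\dots,J_k$
of lengths $1/\eps_i>1$. If $\rho_i(a_\theta,a_{\theta'})\le\eps_i$ for all $i$,
the two classifiers disagree on a set of length at most $1$ in each $J_i$. For
each $j$, they disagree on an interval of length $|\theta_j-\theta_j'|$. This
interval cannot contain a whole $J_i$, so it meets at most two of them, and its
length is at most $2$. One representative thus covers a set of parameters of
volume at most $4^d$. Hence $N(\Uc,\beps)\ge(L/4)^d=(\Sigma/(4d))^d$.

Second, let the distribution with the smallest accuracy $\eps_{\min}$ be uniform
on $[0,\Sigma)$, and let the others be arbitrary. The corresponding distance is
$\|\theta-\theta'\|_1/\Sigma$. One representative covers volume at most
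$(2\Sigma\eps_{\min})^d/d!\le(2eL\eps_{\min})^d$. Hence
$N(\Uc,\beps)\ge(2e\eps_{\min})^{-d}$.

The larger of $\Sigma/(4d)$ and $1/(2e\eps_{\min})$ is at least
$\kappa/(4+2e)\ge\kappa/10$. \qed

\subsection{Proofs of the consequences}
\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
If $\Ac'$ is a cover, then $\muDR(\phi_a)\ge\muDR(a)-\eps$ for every $a$, as
observed in \cite{HJ}. Conversely, fix $a\in\Ac$ and label every distribution by
$a$. Then $\muDR^*=1$ and $\muDR(b)=1-\max_i\rho_i(a,b)$. An $\eps$-optimal
member of $\Ac'$ is therefore a representative of $a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:data}]
Let $\hat Q_i$ be the empirical distribution of $n$ points from $Q_i$. Choose
one classifier for each labeling of the combined sample. Among these, greedily
select a maximal $(\eps/2)$-packing for $\hat Q_1,\dots,\hat Q_k$. Its size is
bounded by Theorem~\ref{thm:upper}, and it is an $(\eps/2)$-cover of $\Ac$ for
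the empirical distributions.

The relative deviation inequality \cite{AST} states that a family $\mathcal F$
of sets with at most $\Pi$ traces on any $2n$ points satisfies
\[
\Pb\Big(\exists F\in\mathcal F:\ Q(F)-\hat Q(F)>t\sqrt{Q(F)}\Big)\le4\Pi e^{-nt^2/4}.
\]
Apply it to the sets $\{a\ne b\}$, with $\Pi\le(2en/d)^{2d}$ and
$t=\sqrt\eps/2$. Outside an event of probability
$4k(2en/d)^{2d}e^{-n\eps/16}$, the bound $\hat Q_i(a\ne b)\le\eps/2$ implies
$Q_i(a\ne b)\le\eps$ for all $i,a,b$. This probability is at most $\delta$ when
$n$ is a large enough multiple of $(d\log(2/\eps)+\log(2k/\delta))/\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gaps}]
For every $i$, the representative of $a^*$ satisfies
\[
\mu(\phi_{a^*};Q_i)\ge\muDR^*+\Delta_{a^*}(Q_i)-(\eps+g_i)\ge\muDR^*-\eps .
\]
Some gap of $a^*$ is zero, so the smallest accuracy equals $\eps$. The size
bound is then Theorem~\ref{thm:upper}.
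\end{proof}

\section{Proofs of Section~\ref{sec:general}}\label{app:general}

\subsection{Proof of Theorem~\ref{thm:general}}
Let $\gamma:=\eta/128$ and $D:=\Nmix(\gamma\eps)$, which we may assume finite.
Let $\Pc$ be a nonempty $\eps$-packing, and let $A$ be uniform on $\Pc$. We
identify $A$ by a sequence of queries, and then show that the answers are
predicted well by a cover for one mixture.

\subsubsection{Random signs}
We use random parities, as in \cite{KOR}. For $i\in[k]$, draw a Poisson number
of points, with mean $1/\eps$, independently from $Q_i\otimes\mathrm{Leb}[0,1]$.
Let $\chi(a)$ be $1$ if an even number of them lie in the subgraph of $a$, and
$-1$ otherwise. The number of points in the symmetric difference of two
subgraphs is Poisson with mean $\rho_i(a,b)/\eps$, so
\begin{equation}\label{eq:signs}
\E[\chi(a)\chi(b)]=e^{-2\rho_i(a,b)/\eps},\qquad
\Pb(\chi(a)\ne\chi(b))\le\rho_i(a,b)/\eps .
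\end{equation}
For each $i$, let $\chi_{i,1},\chi_{i,2},\dots$ be copies of this random
function. Let $Y_{i,j}$ equal $\chi_{i,j}(A)$ with its sign flipped with
probability $1/4$. The decision $A$, the functions and the flips are all
independent.

\subsubsection{Identifying the decision}
The procedure has stages $i=1,\dots,k$. Let $\Pi$ denote the conditional law of
$A$ given everything revealed so far. Stage $i$ repeats the following step.
\begin{itemize}
\item If some ball $\{b\in\Pc:\rho_i(b,c)\le\eps/2\}$ with $c\in\Pc$ has
$\Pi$-mass at least $1/2$, take the first such ball in a fixed order and reveal
whether it contains $A$. If it does, the stage ends.
\item Otherwise, reveal the next unused pair $(\chi_{i,j},Y_{i,j})$.
\end{itemize}
Let $u_i$ and $n_i$ be the numbers of ball queries and sign queries in stage
$i$. Each ball query ends its stage with conditional probability at least $1/2$,
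so $\E|u|\le2k$.

Consider a sign query, and write $\chi=\chi_{i,j}$ and
$\bar\chi=\sum_b\Pi(b)\chi(b)$. Given $\chi$ and the past, $Y_{i,j}$ has mean
$\bar\chi/2$. Given also $A=a$, it has mean $\chi(a)/2$. By Pinsker's
inequality, the conditional mutual information between $A$ and $Y_{i,j}$ is at
least
\[
\sum_a\Pi(a)\frac{(\chi(a)-\bar\chi)^2}8=\frac{1-\bar\chi^2}8 .
\]
No ball has mass $1/2$, so two independent draws from $\Pi$ are more than
$\eps/2$ apart with probability at least $1/2$. By \eqref{eq:signs}, the average
of $\bar\chi^2$ over $\chi$ is at most $(1+e^{-1})/2\le3/4$. Each sign query
therefore lowers the entropy of $\Pi$ by at least $1/32$ in conditional
expectation. Ball queries do not raise it in conditional expectation. Since the
entropy starts at $\log|\Pc|$ and stays nonnegative,
\begin{equation}\label{eq:queries}
\E|n|\le32\log|\Pc| .
\end{equation}
In particular, the procedure stops almost surely. It then has found $k$ balls,
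one of radius $\eps/2$ for each $\rho_i$, that contain $A$. Since $\Pc$ is a
packing, $A$ is the only member of their intersection.

\subsubsection{Comparing with a mixture}
Let $\bm\chi$ be the whole array of sign functions. Define the \textit{record}
$\tau:=(u,n,y)$, where $y=(Y_{i,j})_{i\in[k],\,j\le n_i}$. For $b\in\Ac$, put
\[
p_b(y):=\prod_{i=1}^k\prod_{j\le n_i}\frac{2+y_{i,j}\chi_{i,j}(b)}4 .
\]
Given $\bm\chi$, the record determines the whole run, and hence $A$. The
conditional probability of the realized record is thus
$P(\tau\mid\bm\chi)=p_A(y)/|\Pc|$.

For each nonnegative integer vector $n$, fix a $\gamma\eps$-cover $\Zc_n$ of
size at most $D$ for the mixture $\sum_in_iQ_i/|n|$. For $n=0$, use any mixture.
Each $a$ then has a representative $z(a,n)\in\Zc_n$ with
\[
\sum_in_i\,\rho_i(a,z(a,n))\le\gamma\eps|n| .
\]
Let $W(a,n)$ count the pairs $(i,j)$ with $j\le n_i$ and
$\chi_{i,j}(a)\ne\chi_{i,j}(z(a,n))$. For fixed $a$ and $n$, independence and
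\eqref{eq:signs} give
\begin{equation}\label{eq:mgf}
\E\,3^{W(a,n)}\le\prod_i\Big(1+\frac{2\rho_i(a,z(a,n))}\eps\Big)^{n_i}\le e^{2\gamma|n|}.
\end{equation}

Let $\pi(n):=(1-e^{-\gamma})^ke^{-\gamma|n|}$. This is a probability mass
function, and $\pi(n)\ge(\gamma/2)^ke^{-\gamma|n|}$. Given $\bm\chi$, the weights
\[
\nu(\tau):=2^{-|u|}\,\pi(n)\,\frac1D\sum_{z\in\Zc_n}p_z(y)
\]
sum to at most $1$ over all records, since each $u_i\ge1$. Hence
$\E[\nu(\tau)/P(\tau\mid\bm\chi)]\le1$. Write $W=W(A,n)$ for the realized $n$.
Because $p_{z(A,n)}(y)\ge3^{-W}p_A(y)$, it follows that
\[
\E Z_1\le1,\qquad Z_1:=\frac{|\Pc|}D\,2^{-|u|}\,\pi(n)\,3^{-W}.
\]
Next, bounding the term of the realized $n$ by the sum over all $n$, and using
\eqref{eq:mgf} with the independence of $A$ and $\bm\chi$, gives
\[
\E Z_2\le1,\qquad Z_2:=\pi(n)\,3^{W}e^{-2\gamma|n|}.
\]
Both logarithms are integrable, as $W\le|n|$. Jensen's inequality yields
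$\E\log Z_1+\E\log Z_2\le0$, in which $W$ cancels. With $\E|u|\le2k$ and
\eqref{eq:queries}, we obtain
\begin{align*}
\log|\Pc|
&\le\log D+\E|u|\log2+2\,\E\log\frac1{\pi(n)}+2\gamma\,\E|n|\\
&\le\log D+2k\log\frac4\gamma+4\gamma\,\E|n|\\
&\le\log D+2k\log\frac{512}\eta+\eta\log|\Pc| .
\end{align*}
This holds for every packing, which proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:example}}
Let $\Ac=[q]^k$ and $\Xc=[k]\times\{0,1\}^q$. Let $Q_i$ be uniform on
$\{i\}\times\{0,1\}^q$, and set $r(a,(i,y))=4\eps\,y_{a_i}$. Then
$\rho_i(a,b)=2\eps\,\Ib\{a_i\ne b_i\}$, so $N(\Uc,\eps)=q^k$.

In any mixture, the $\lfloor\eta k\rfloor$ lightest components have total weight
at most $\eta$. Fixing the corresponding coordinates of the decision gives a
$2\eta\eps$-cover of size $q^{k-\lfloor\eta k\rfloor}$.

For the last claim, $\Nmix(\delta)=1$ when $\delta\ge2\eps$. Otherwise, write
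$\delta=2\eta\eps$. Since $1/\eps\le q\le2\eps^{-1}\log(1/\eps)$ and
$q^\eta\ge\eta\log q$,
\[
q^{1-\eta}\le\frac q{\eta\log(1/\eps)}\le\frac2{\eta\eps}=\frac4\delta .
\]
As $q\le2^k$, we conclude that
$\Nmix(\delta)\le q\,(q^{1-\eta})^k\le(8/\delta)^k$. \qed

\end{document}
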